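# A SHORT PROOF FOR THE DEPENDENT WILD BOOTSTRAP OF THE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Doukhan, Lang, Leucht and Neumann (2015) on the Gaussian limit of the empirical process under the dependent wild bootstrap. Their assumptions on the multipliers are kept: these are stationary and Gaussian, with autocovariances that tend to one at each lag and have absolute sum $o(n)$. The dependence of the data is handled by one elementary lemma on the second and fourth moments of weighted sums. No adapted grid, coupling or central limit theorem is needed. The proof covers every strictly stationary real-valued sequence whose strong mixing coefficients satisfy $\sum_r r^2\alpha(r)<\infty$, so absolute regularity and continuity of the marginal distribution function can both be dropped.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a stretch of a stationary time series with marginal distribution function $F$ and empirical distribution function $F_n$. The limit law of $G_n=\sqrt n(F_n-F)$ involves the serial dependence at all lags, so it usually has to be estimated. The dependent wild bootstrap of Shao (2010) does this by attaching slowly varying random multipliers to the observations. Doukhan, Lang, Leucht and Neumann (2015, Theorem 3.1), henceforth DLLN, showed that the resulting process $G_n^*$ has the same limit as $G_n$. They assume a continuous $F$, absolute regularity with $\sum_r r^2\beta(r)<\infty$, and Gaussian multipliers whose bandwidth $l_n$ is subject only to $l_n\to\infty$ and $l_n/n\to0$.

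Dependent multipliers for empirical processes go back to Bühlmann (1993, Section 3.3). Bücher and Kojadinovic (2016) treat the sequential multivariate process with $l_n$-dependent multipliers that need not be Gaussian. In dimension one they require $\alpha(r)=O(r^{-a})$ with $a>9/2$, and $l_n=O(n^{1/2-\epsilon})$. Palm and Nagler (2025) handle function classes and non-stationary absolutely regular arrays by coupling and bracketing.

The proof in DLLN has three substantial ingredients. The first is a cumulant expansion of the bootstrap covariances. The second, and the longest, extends an idea of Viennet (1997) to fourth moments and builds a chaining grid from conditional distributions of the process. The third is control of $G_n$ itself, through the empirical central limit theorem of Rio (1998).

In this note, the second and third ingredients are removed and the first is reduced to Fubini's theorem. We use only that a weighted sum of centred indicators has a small variance and a nearly Gaussian fourth moment. This fact is applied twice.

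- Computing one fourth moment in two orders shows that the bootstrap variance fluctuates like a Gaussian quadratic form in the multipliers. This yields convergence of the covariances.
- The same moment bound controls the ordinary dyadic grid down to mesh $n^{-3/4}$. Below that mesh, monotonicity suffices.

The argument works under strong mixing with $\sum_r r^2\alpha(r)<\infty$ and for arbitrary $F$. DLLN expected extensions of both kinds; see their Section 2.

The individual tools are classical. Combining fourth moments on a regular grid with monotonicity is the method of Billingsley (1968, Theorem 22.1). It was adapted to strong mixing by Deo (1973) and Yoshihara (1975), and to dependent multipliers by Bücher and Kojadinovic (2016). Bounding a cumulant by cutting at the largest time gap is also standard; see Andrews (1991, Lemma 1) and (6.2) in DLLN. From DLLN we keep the use of conditional normality, and the idea of chaining dyadically after averaging over both data and multipliers. Our contribution is the shorter route through these tools, including the exchange of variances (4.1), which we have not seen used for this purpose.

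Section 2 contains the moment lemma and the limit process, Section 3 the bootstrap results, and Section 4 all proofs.

## 2. ASSUMPTIONS, THE LIMIT PROCESS

For $r\ge1$, let $\alpha(r)$ be the supremum of $|P(D_1\cap D_2)-P(D_1)P(D_2)|$ over $D_1\in\sigma(X_t:t\le0)$ and $D_2\in\sigma(X_t:t\ge r)$. Put $\alpha(0)=1$. Our condition on the data is

(B1) $(X_t)_{t\in\mathbb Z}$ is real-valued and strictly stationary, and $\sum_{r\ge1}r^2\alpha(r)<\infty$.

Since $\alpha(r)\le\beta(r)$ for $r\ge1$, this follows from assumption (A3) of DLLN. The only result on mixing that we use is the covariance inequality of Ibragimov (1962): if $|\xi|,|\eta|\le1$, $\xi$ is a function of $(X_t)_{t\le s}$ and $\eta$ is a function of $(X_t)_{t\ge s+r}$, then

$$|\operatorname{cov}(\xi,\eta)|\le4\alpha(r).\tag{2.1}$$

We first pass to uniform marginals. Let $\zeta_t$ be i.i.d. uniform variables on $(0,1)$, independent of everything else, and set

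$$U_t=F(X_t-)+\zeta_t\,\big(F(X_t)-F(X_t-)\big).$$

For continuous $F$ this is just $F(X_t)$. The sequence $(U_t)$ is stationary. Each $U_t$ is uniform and $X_t=F^{-1}(U_t)$ almost surely (Rüschendorf, 2009, Proposition 2.1). Hence, almost surely, $1(X_t\le x)=1(U_t\le F(x))$ for all $x$ and $t$.

Inequality (2.1) also holds for $(U_t)$. Indeed, for $r\ge1$, a function of $(U_t)_{t\le s}$ and a function of $(U_t)_{t\ge s+r}$ are conditionally independent given $(X_t)_{t\in\mathbb Z}$, and (2.1) applies to their conditional expectations.

By an interval we always mean a set $I=(u,v]\subseteq(0,1]$, of length $|I|$. For a function $h$ on $[0,1]$ we write $h(I)=h(v)-h(u)$. Put

$$Y_t(I)=1(U_t\in I)-|I|,\qquad\gamma_I(r)=E[Y_0(I)Y_r(I)].$$

**Lemma 2.1.** Under (B1) there is a constant $K$ such that, for all intervals $I$, all $n$ and all real $a_1,\dots,a_n$, the sum $S=\sum_{t=1}^na_tY_t(I)$ satisfies

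(i) $\sum_{r\in\mathbb Z}|\gamma_I(r)|\le K|I|^{2/3}$ and $ES^2\le K|I|^{2/3}\sum_ta_t^2$;

(ii) $\big|ES^4-3(ES^2)^2\big|\le K\sum_ta_t^4$.

Let $H$ be the centred Gaussian process on $[0,1]$ with

$$\operatorname{cov}(H(u),H(v))=\sum_{r\in\mathbb Z}\operatorname{cov}\big(1(U_0\le u),1(U_r\le v)\big).$$

The series converges absolutely by (2.1). It defines a covariance function, being the limit of the covariances of the empirical process of $(U_t)$. By Lemma 2.1(i),

$$EH(I)^2=\sum_{r\in\mathbb Z}\gamma_I(r),\qquad EH(I)^4\le3K^2|I|^{4/3}.\tag{2.2}$$

Kolmogorov's continuity theorem therefore allows us to take $H$ with continuous paths. We define $G=H\circ F$. This is a centred Gaussian process with

$$\operatorname{cov}(G(x),G(y))=\sum_{r\in\mathbb Z}\operatorname{cov}\big(1(X_0\le x),1(X_r\le y)\big).$$

If $F$ is continuous, then $G$ has continuous paths and is the limit process of DLLN.

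## 3. THE BOOTSTRAP PROCESS

### 3.1. Definition and assumptions on the multipliers

The bootstrap empirical process is

$$G_n^*(x)=\frac1{\sqrt n}\sum_{t=1}^n\big(1(X_t\le x)-F_n(x)\big)\,\varepsilon_{t,n}^*.$$

The following condition is assumption (A2) of DLLN.

(B2) For each $n$, the multipliers $\varepsilon^*_{1,n},\dots,\varepsilon^*_{n,n}$ form a centred stationary Gaussian sequence, independent of the data. Their autocovariances satisfy $A_n(r)\to1$ for every fixed $r$, and $\sum_{r=0}^{n-1}|A_n(r)|=O(l_n)$, where $l_n\to\infty$ and $l_n/n\to0$.

We write $E^*$ for integration over the multipliers only. The letter $C$ denotes constants that depend only on the mixing coefficients and the multiplier scheme.

It is convenient to move the centring from the indicators to the multipliers. Let $\bar\varepsilon_n^*=n^{-1}\sum_t\varepsilon_{t,n}^*$ and $w_t=\varepsilon^*_{t,n}-\bar\varepsilon_n^*$. Then $G_n^*(x)=n^{-1/2}\sum_tw_t1(X_t\le x)$ and $\sum_tw_t=0$. This gives the exact representation

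$$G_n^*=H_n^*\circ F,\qquad H_n^*(u)=\frac1{\sqrt n}\sum_{t=1}^nw_t\big(1(U_t\le u)-u\big).\tag{3.1}$$

By (B2), $|A_n(r)|\le A_n(0)\le C$ and $|\operatorname{cov}(\varepsilon^*_{t,n},\bar\varepsilon_n^*)|\le Cl_n/n$ for all $t$. Thus the centred Gaussian vector $w=(w_1,\dots,w_n)'$ satisfies, uniformly in $s$ and $t$,

$$E[w_sw_t]=A_n(s-t)+O(l_n/n),\qquad Ew_t^4\le C.\tag{3.2}$$

### 3.2. Convergence of the bootstrap process

The first lemma identifies the limiting variances.

**Lemma 3.1.** Under (B1) and (B2), $E^*[H_n^*(I)^2]\to E[H(I)^2]$ in $L_2$ for every interval $I$.

The second shows that both processes are close to their restrictions to a fixed grid. Let $\pi_m(u)=2^{-m}\lfloor2^mu\rfloor$ for $m\in\mathbb N_0$.

**Lemma 3.2.** Under (B1) and (B2), whenever $2^m\le n^{3/4}$,

$$E\|H_n^*-H_n^*\circ\pi_m\|_\infty+E\|H-H\circ\pi_m\|_\infty\le C\,2^{-m/12}.$$

**Remark 1.**

(i) The proof of Lemma 3.2 uses only that the weights are independent of the data and have bounded fourth moments. Their normality and their serial dependence play no part in it.

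(ii) DLLN construct their grid to obtain fourth moments of order $2^{-2j}+n^{-1}2^{-j}$ at level $j$, and they chain until $2^j\approx n$. The regular grid gives only $2^{-4j/3}+n^{-1}$. This is enough, because chaining may stop once the mesh is $o(n^{-1/2})$.

Let $\mathcal F_L$ be the class of real functionals $f$ on the bounded càdlàg functions on $\mathbb R$ with $|f(h_1)-f(h_0)|\le\|h_1-h_0\|_\infty$. No bound on $|f|$ is imposed. The two lemmas yield the following result, which contains Theorem 3.1 of DLLN.

**Theorem 3.1.** Under (B1) and (B2),

$$\sup_{f\in\mathcal F_L}\big|E^*f(G_n^*)-Ef(G)\big|\xrightarrow{P}0.$$

In particular, $G_n^*\xrightarrow{d}G$ in probability with respect to the supremum metric.

**Remark 2.** In applications, Theorem 3.1 is combined with $G_n\xrightarrow{d}G$. Under (B1), the latter follows by applying Theorem 7.2 of Rio (2000) to $(U_t)$. That theorem gives the empirical central limit theorem for stationary sequences with continuous marginals and $\alpha(r)=O(r^{-a})$, $a>1$. It is not used in our proofs.

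## 4. PROOFS

*Proof of Lemma 2.1*

(i) We have $|\gamma_I(r)|\le\gamma_I(0)\le|I|$ and, by (2.1), $|\gamma_I(r)|\le4\alpha(|r|)$. Use the first bound for $|r|\le\rho:=|I|^{-1/3}$ and the second for $|r|>\rho$. This gives

$$\sum_r|\gamma_I(r)|\le3\rho|I|+8\rho^{-2}\sum_{r\ge1}r^2\alpha(r)\le K|I|^{2/3}.$$

The bound on $ES^2$ follows from $|a_sa_t|\le(a_s^2+a_t^2)/2$.

(ii) Write $Y_t=Y_t(I)$. Then $ES^4-3(ES^2)^2=\sum_{s,t,p,q}a_sa_ta_pa_q\,\kappa_{stpq}$, where

$$\kappa_{stpq}=E[Y_sY_tY_pY_q]-E[Y_sY_t]E[Y_pY_q]-E[Y_sY_p]E[Y_tY_q]-E[Y_sY_q]E[Y_tY_p]$$

is symmetric in its indices. Suppose that $s\le t\le p\le q$. Let $r$ be the largest of the three gaps, and cut the indices into two groups at a gap of that length.

If one group is a single index, each of the four terms is at most $4\alpha(r)$ in modulus, by (2.1) and $EY_t=0$. If the groups are two pairs, the first two terms together form a covariance across the cut, and each of the other two has such a covariance as a factor. In both cases $|\kappa_{stpq}|\le16\alpha(r)$.

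Now let the indices be unordered and fix $s$. A quadruple with largest gap $r$ is determined by the order of its indices, the position of that gap and the other two gaps. Hence there are at most $4!\cdot3(r+1)^2$ such quadruples, and

$$\sum_{t,p,q}|\kappa_{stpq}|\le C\sum_{r\ge0}(r+1)^2\alpha(r)<\infty.$$

The claim follows from symmetry and $|a_sa_ta_pa_q|\le(a_s^4+a_t^4+a_p^4+a_q^4)/4$. □

*Proof of Lemma 3.1*

Let $Z=H_n^*(I)=n^{-1/2}\sum_tw_tY_t(I)$ and $\Gamma=(\gamma_I(s-t))_{s,t\le n}$. Consider the two conditional variances

$$V=E^*[Z^2],\qquad R=E[Z^2\mid w]=n^{-1}w'\Gamma w.$$

They have the same mean. By (3.2), Lemma 2.1(i) and dominated convergence,

$$EV=ER=\sum_{|r|<n}\Big(1-\frac{|r|}n\Big)A_n(r)\gamma_I(r)+O(l_n/n)\longrightarrow\sum_r\gamma_I(r)=EH(I)^2.$$

Next we compute $EZ^4$ in two ways. Given $(U_t)$, the variable $Z$ is centred normal, so $EZ^4=3EV^2$. Given $w$, Lemma 2.1(ii) applies, and with (3.2) it yields $EZ^4=3ER^2+O(n^{-1})$. Therefore

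$$\operatorname{var}(V)=\operatorname{var}(R)+O(n^{-1}).\tag{4.1}$$

Let $\Sigma$ be the covariance matrix of $w$, and let $\lambda_i\ge0$ be the eigenvalues of $n^{-1}\Sigma^{1/2}\Gamma\Sigma^{1/2}$. Then $R$ is distributed as $\sum_i\lambda_iN_i^2$ with independent standard normal $N_i$. In particular, $\sum_i\lambda_i=ER$.

The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence $\|\Gamma\|\le K$. Likewise $\|\Sigma\|\le Cl_n$, because $w$ is an orthogonal projection of the multiplier vector. It follows that

$$\operatorname{var}(R)=2\sum_i\lambda_i^2\le2n^{-1}\|\Sigma\|\,\|\Gamma\|\,ER=O(l_n/n).$$

By (4.1), $\operatorname{var}(V)\to0$. □

*Proof of Lemma 3.2*

Let $\tilde H_n$ be defined as $H_n^*$ in (3.1), with $|w_t|$ in place of $w_t$. Conditioning on $w$ and using Lemma 2.1 and (3.2), we obtain, for $h=H_n^*$ and for $h=\tilde H_n$,

$$E\,h(I)^4\le C\big(|I|^{4/3}+n^{-1}\big).$$

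Let $J\ge m$ be the largest integer with $2^J\le n^{3/4}$. Let $M_j(h)$ be the maximum of $|h(I)|$ over the $2^j$ dyadic intervals of length $2^{-j}$. For $j\le J$ we have $n^{-1}\le2^{-4j/3}$. Bounding the maximum of the fourth powers by their sum gives, for both choices of $h$,

$$EM_j(h)\le\big(2^j\cdot C\,2^{-4j/3}\big)^{1/4}\le C\,2^{-j/12}.\tag{4.2}$$

For every $u$, the set $(\pi_{j-1}(u),\pi_j(u)]$ is empty or a dyadic interval of length $2^{-j}$. The remaining piece $(\pi_J(u),u]$ lies in a dyadic interval $I$ of length $2^{-J}$, so that

$$|H_n^*(u)-H_n^*(\pi_J(u))|\le\frac1{\sqrt n}\sum_t|w_t|\big(1(U_t\in I)+|I|\big)=\tilde H_n(I)+\frac{2^{1-J}}{\sqrt n}\sum_t|w_t|.$$

Telescoping yields

$$\|H_n^*-H_n^*\circ\pi_m\|_\infty\le\sum_{j=m+1}^JM_j(H_n^*)+M_J(\tilde H_n)+\frac{2^{1-J}}{\sqrt n}\sum_t|w_t|.$$

The last term has expectation at most $C2^{-J}\sqrt n\le C2^{-J/3}$. Together with (4.2), this proves the bound for $H_n^*$.

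For $h=H$, inequality (4.2) holds for all $j$ by (2.2). Continuity gives $\|H-H\circ\pi_m\|_\infty\le\sum_{j>m}M_j(H)$, and the bound for $H$ follows. □

*Proof of Theorem 3.1*

Fix $m$. Given $(U_t)$, the vector $(H_n^*(k2^{-m}))_{0\le k\le2^m}$ is centred Gaussian; call its covariance matrix $Q_n$. Let $Q$ be the covariance matrix of $(H(k2^{-m}))_{0\le k\le2^m}$. If $h(0)=0$ and $u<v$, then

$$2h(u)h(v)=h((0,u])^2+h((0,v])^2-h((u,v])^2.$$

Hence Lemma 3.1 gives $Q_n\xrightarrow{P}Q$. The square root is continuous on nonnegative definite matrices, so the Frobenius norm $\delta_{n,m}$ of $Q_n^{1/2}-Q^{1/2}$ tends to zero in probability.

With $Q_n$ held fixed, realize the two vectors as $Q_n^{1/2}N$ and $Q^{1/2}N$, using one standard normal vector $N$. The corresponding versions of the step functions $H_n^*\circ\pi_m$ and $H\circ\pi_m$ then have expected supremum distance at most $\delta_{n,m}$.

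For every $f\in\mathcal F_L$, the map $h\mapsto f(h\circ F)$ is 1-Lipschitz for the supremum norm on the càdlàg functions on $[0,1]$. By (3.1) and the triangle inequality,

$$\sup_{f\in\mathcal F_L}\big|E^*f(G_n^*)-Ef(G)\big|\le E^*\|H_n^*-H_n^*\circ\pi_m\|_\infty+\delta_{n,m}+E\|H-H\circ\pi_m\|_\infty.$$

The right-hand side is measurable. By Lemma 3.2 and Markov's inequality, the probability that it exceeds $\eta>0$ has upper limit at most $C2^{-m/12}/\eta$ as $n\to\infty$. Since the left-hand side does not depend on $m$, letting $m\to\infty$ completes the proof. □
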